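# THE PRICE OF EPSILON-DOMINATION OVER FINITE CLASSES OF COMPONENT-WISE ESTIMATORS OF NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

This paper determines how closely a single estimator of a normal mean can approach the best of $M\ge2$ given component-wise estimators. No condition is imposed on the mean, and the estimation functions are arbitrary Borel functions with finite risks. For $n$ independent scalar components of unit variance and $\ln M\le n$, the least excess of quadratic risk that can be guaranteed for every such class has the exact order

$$L(\ln L)^2\ln M,\qquad L=3+\ln\frac{n}{\ln M},$$

and an explicit estimator attains it. For components of dimension $d$ we find the exact order under the additional condition $L^3\ge\ln d$. The bounds hold for finite $n$, $M$ and $d$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

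After multiplying a normal sample mean by the square root of the sample size, we observe

$$u_i=v_i+z_i,\qquad i=1,\dots,n,$$

where the $v_i\in\mathbb R^d$ are unknown and the $z_i$ are independent with the standard normal density $\nu$. The risk of an estimator of $\mathbf v=(v_1,\dots,v_n)$ is $R(\mathbf v,\widehat{\mathbf v})=\mathbf E\sum_i|\widehat v_i-v_i|^2$. An estimation function $\varphi$ defines the component-wise estimator $\widehat v_i=\varphi(u_i)$, with risk $R(\mathbf v,\varphi)$.

For $d=1$, Serdobolskii [1, Chapter VI] sought one estimator that nearly dominates all functions with $\sup|\varphi(t)/t|<\infty$, uniformly over populations. In our normalization, his Theorem 6.1 asserts that $\sqrt{R(\mathbf v,\widehat{\mathbf v})}\le\inf_\varphi\sqrt{R(\mathbf v,\varphi)}+Cn^{3/8}$ for every $\mathbf v$.

**Remark 1.** For large $n$, no estimator has this property. Take $v_i=Ai\pm1$. Put $\varphi(t)=v_i$ for $|t-Ai|<A/2$, and $\varphi(t)=t$ elsewhere. The ris of this function tends to zero as $A\to\infty$. But for independent fair signs the Bayes risk is $cn$, whatever $A$ is. The step that fails in [1] is Lemma 6.4, which neglects regions of small density.

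Uniform domination therefore has a price that depends on the size of the class. Denote

$$\varepsilon_d(n,M)=\sup_{\varphi_1,\dots,\varphi_M}\ \inf_{\widehat{\mathbf v}}\ \sup_{\mathbf v}\Big[R(\mathbf v,\widehat{\mathbf v})-\min_jR(\mathbf v,\varphi_j)\Big],$$

$$K_d(L)=(d+L)\,\ln^2\Big[1+\Big(\frac{L^3}{d+L}\Big)^{1/4}\Big].\tag{1}$$

Theorem 1 shows that $\varepsilon_d(n,M)$ has the order $K_d(L)\ln M$ when $\ln M\le n$ and $L^3\ge\ln d$. There are three regimes.

| Dimension of a component | Order of $K_d(L)$ |
|---|---|
| $d\le L$ | $L(\ln L)^2$ |
| $L\le d\le L^3$ | $d\ln^2(2L^3/d)$ |
| $d\ge L^3$ | $\sqrt d\,L^{3/2}$ |

In particular, for two scalar rules the price has the order $\ln n\,(\ln\ln n)^2$ as $n\to\infty$.

The comparison with the best component-wise rule is due to Robbins [2]. Results for the class of all rules, such as those of Jiang and Zhang [3], restrict the spread of the means. For finite classes, a price of order $\ln M$ is known for projection estimators [4] and for affine estimators of bounded norm [5]. Selection among Lipschitz estimators is studied in [6]. The method of [7] admits arbitrary estimators, but multiplies the best risk by a constant greater than one.

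Our inequalities also bear on the conversion of a squared Hellinger distance $h$ between normal mixtures into excess risk. The factor in [3] is a cubed logarithm. Chen and Wu [8] used weighted Bernstein inequalities to obtain the sharp factor $\ln(1/h)/\ln\ln(1/h)$ for priors on a fixed interval. A squared iterated logarithm occurs in an upper bound for subgaussian priors in [9], but we know of no earlier lower bound that contains it. The final Corollary gives the sharp factor over all priors on the line.

**Remark 2.** Let $L\ge1$ and $D=d+L$. Then

$$K_d(L)\ge c\min\big(D,\sqrt{DL^3}\big)\ge c\sqrt{DL},$$

and a change of $L$ by a bounded factor changes $K_d(L)$ by a bounded factor. We shall also use the following consequence of [10, Lemma 1]:

$$\mathbf P\Big(\big||z|^2-d\big|>12\sqrt{(d+x)x}\Big)\le2e^{-4x},\qquad x>0.\tag{2}$$

## Reduction to a Single Component

Call a *scheme* a random triple $(S,W,v)$, where $v\in\mathbb R^d$, the label $W$ takes finitely many values, and $S$ takes values in a standard Borel space. Put $u=v+z$, with $z$ standard normal and independent of the triple. Denote

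$$I=I(W;u\mid S),\qquad J=\mathbf E\,\big|\mathbf E(v\mid u,S,W)-\mathbf E(v\mid u,S)\big|^2.$$

Thus $I$ is the Shannon information about the label, and $J\le d$ is the decrease of the Bayes risk when the label is disclosed. A scheme is *binary* if $W$ is a fair sign independent of $S$. Define

$$\Psi_d(h)=\sup\{J:\ I\le h\},$$

where the supremum is over all schemes.

**Remark 3.** Use a scheme with probability $\theta$, put $v=0$ otherwise, and record the choice in $S$. This multiplies both $I$ and $J$ by $\theta$. Hence $\theta\Psi_d(h)\le\Psi_d(\theta h)\le\Psi_d(h)$, and $\Psi_d$ is continuous for $h>0$.

The next proof combines the minimax theorem with the chain rule for information, as is done for bandit problems in [11, 12].

LEMMA 1. *For all $n$, $M$ and $d$, we have $\varepsilon_d(n,M)\le n\Psi_d(n^{-1}\ln M)$.*

*Proof.* Let $\mathbf v$ have a finitely supported prior, and let $W$ be an index minimizing $R(\mathbf v,\varphi_j)$. Choose $i$ uniformly at random and form the scheme with $S=(i,u_1,\dots,u_{i-1})$ and $v=v_i$. By the chain rule,

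$$nI=I(W;u_1,\dots,u_n)\le\ln M.$$

The mean square error of $\mathbf E(v_i\mid u_1,\dots,u_i,W)$ is at most that of $\varphi_W(u_i)$. Therefore the estimator $\widehat v_i=\mathbf E(v_i\mid u_1,\dots,u_i)$ has average risk at most the average of

$$b(\mathbf v)=\min_jR(\mathbf v,\varphi_j)+n\Psi_d(n^{-1}\ln M).$$

The risk is convex in the estimator. By the separation theorem, for each finite set of parameters containing $0$ and each $\eta>0$, some estimator satisfies $R\le b+\eta$ on that set. Such estimators form a bounded convex subset of $L^2(\mathbf P_0)$, where $\mathbf P_0$ is the law of the data at $\mathbf v=0$. This subset is closed by Fatou's lemma, and so is weakly compact. All these subsets have a common element by the finite intersection property. That element satisfies $R\le b$ everywhere. □

LEMMA 2. (a) *If a binary scheme satisfies $nI\le\frac12\ln M$, where $M\ge2$, then $\varepsilon_d(n,M)\ge cnJ$.*

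(b) *If a fixed scheme satisfies $I<h$, and $n^{-1}\ln M\to h$ as $n\to\infty$, then $\liminf\varepsilon_d(n,M)/n\ge J$.*

*Proof.* Draw independent copies $S_1,\dots,S_n$ of $S$. For each $i$, draw labels $w_{1i},\dots,w_{Mi}$ independently from the law $\pi=\pi(S_i)$ of $W$ given $S=S_i$. Call these data the code, and disclose them to the statistician. Choose $T$ uniformly from $\{1,\dots,M\}$. Draw the $v_i$ independently from the laws of $v$ given $S=S_i$, $W=w_{Ti}$. Put

$$\varphi_{ji}(t)=\mathbf E(v\mid u=t,\ S=S_i,\ W=w_{ji}).$$

For a fixed code, the dependence on $i$ can be removed. Shift $v_i$ by $a_i=(Ai,0,\dots,0)$. Define $\varphi_j(t)=a_i+\varphi_{ji}(t-a_i)$ for $|t-a_i|<A/2$, and $\varphi_j(t)=t$ elsewhere. These functions satisfy the growth condition of [1]. The shifts do not change the Bayes risk. As $A\to\infty$, the average risk of $\varphi_T$ tends to that of the rules $\varphi_{Ti}$, by dominated convergence. Consequently $\varepsilon_d(n,M)$ is at least the expected difference between the Bayes risk and the risk of these rules.

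Fix $i$. Let $q_j$ be the probability that $T=j$ given the code and all $u_l$, $l\ne i$. The vector $q$ is independent of $S_i$ and of the labels $w_{ji}$. Under the same conditioning, $w_{Ti}$ has the law $\widehat\pi=\sum_jq_j\delta_{w_{ji}}$.

Let $J_i(\pi')$ be the value of $J$ when $S=S_i$ and the label has the law $\pi'$. This function is nonnegative and concave in $\pi'$, and $\mathbf EJ_i(\pi)=J$. The contribution of component $i$ to the difference of risks is

$$\mathbf EJ_i(\widehat\pi)\ge\mathbf E\Big[J_i(\pi)\min_{w:\,\pi_w>0}\frac{\widehat\pi_w}{\pi_w}\Big].\tag{3}$$

In case (a), the mean entropy of $q$ is at least $\ln M-nI\ge\frac12\ln M$. Fano's inequality gives $\mathbf E\max_jq_j\le1-c$. The minimum in (3) is independent of $S_i$ and is at least $2\widehat\pi_+\widehat\pi_-$. The latter has expectation $\frac12(1-\mathbf E\sum_jq_j^2)\ge c/2$.

In case (b), let $\imath$ be the sum of the information densities of the pairs $(w_{Tl},u_l)$ given $S_l$, over $l\ne i$. The usual change of measure gives

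$$\mathbf E\max_jq_j\le\mathbf P\big(\imath>\ln M-\sqrt n\big)+e^{-\sqrt n}.$$

This tends to zero, since $\imath/n\to I<h$ in probability. Given $S_i$, the variable $\widehat\pi_w$ has mean $\pi_w$ and variance at most $\mathbf E\max_jq_j$. Hence the minimum in (3) tends to $1$ in probability, and the assertion follows by bounded convergence. □

## Upper Estimate of the Value of a Label

We first bound the Laplacian of a difference of normal mixtures by the difference itself. We use the theorem of Crouzeix and Palencia [13]: if $\mathcal A$ is a matrix and $F$ is holomorphic near its numerical range, then $\|F(\mathcal A)\|$ is at most $1+\sqrt2$ times the maximum of $|F|$ on that range.

LEMMA 3. *Let $f_l=G_l*\nu$, $l=1,2$, where $G_1,G_2$ are arbitrary probability distributions on $\mathbb R^d$. Denote $\chi^2=\int(f_1-f_2)^2/(f_1+f_2)$. If $L\ge3$ and $\tau$ is a Borel function with $|\tau|\le1$, then*

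$$\Big|\int\tau\,\Delta(f_1-f_2)\Big|\le CK_d(L)\,(\chi+e^{-L})\Big[\int\tau^2(f_1+f_2)+e^{-2L}\Big]^{1/2}.$$

*Proof.* Put $D=d+L$, $\kappa=\sqrt{L/D}$ and $\rho^2=d+12\kappa D\le13D$. Write $\nu_\rho$ for the value of $\nu$ on the sphere $|x|=\rho$. Define

$$\tilde\nu(x)=\nu(x)\quad(|x|\le\rho),\qquad\tilde\nu(x)=\nu_\rho\,(|x|/\rho)^{-\rho^2}\quad(|x|>\rho).$$

This function is continuously differentiable, and

$$\tilde\nu\ge\nu,\qquad|\nabla\tilde\nu|\le\rho\tilde\nu,\qquad\Delta\tilde\nu\le(12\kappa D+2)\tilde\nu.$$

Its mass outside the ball equals $\mathbf E[(|z|^2-d)\operatorname{ind}(|z|>\rho)]/(\rho^2-d)$, which is at most $e^{-2L}$ by (2). The weight $Q=(G_1+G_2)*\tilde\nu$ satisfies the same two differential inequalities. Also $Q\ge f_1+f_2$ and $\int(Q-f_1-f_2)\le2e^{-2L}$.

Let $g=f_1-f_2$, and let $\|\cdot\|$ be the norm of the complex space $L^2(dx/Q)$. Since $\|g\|\le\chi$, the Cauchy–Schwarz inequality reduces the lemma to the estimate

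$$\|\Delta g\|\le CK_d(L)\,(\|g\|+e^{-L}).\tag{4}$$

Put $r=\lceil L\rceil$. Let $\mathcal A$ be the compression of $-\Delta$ to the span of $g,\Delta g,\dots,\Delta^{r+1}g$. Then $\mathcal A^jg=(-\Delta)^jg$ for $j\le r+1$.

Write a unit vector of this span as $Qq$, and denote $E=\int Q|\nabla q|^2$. Each derivative of $\nu$ is bounded by a multiple of $\tilde\nu$. Hence $q$ and $\nabla q$ are bounded, and we may integrate by parts:

$$\lambda=\langle\mathcal AQq,Qq\rangle=E+\int q\,\nabla Q\cdot\nabla\bar q.$$

It follows that

$$\operatorname{Re}\lambda=E-\tfrac12\int|q|^2\Delta Q\ge E-12\kappa D,\qquad(\operatorname{Im}\lambda)^2\le13DE.$$

Thus the numerical range of $\mathcal A$ lies in the parabolic region

$$\Omega=\{\lambda:(\operatorname{Im}\lambda)^2\le48D(\operatorname{Re}\lambda+12\kappa D)\}=\{12D(\zeta^2+1-\kappa):|\operatorname{Im}\zeta|\le1\}.$$

The function $F=\cosh(\pi\zeta/2)$ is entire in $\lambda$ and has nonnegative real part on $\Omega$. Its value at $\lambda=0$ is $F_0=\cos(\frac\pi2\sqrt{1-\kappa})\in(0,2\kappa]$. Put

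$$\beta=\frac{F-F_0}{F+F_0}.$$

Then $|\beta|\le1$ on $\Omega$ and $\beta(0)=0$. Since $\Omega$ contains the disc $|\lambda|\le12\kappa D$, the Schwarz lemma gives $|\beta/\lambda|\le1/(12\kappa D)$ throughout $\Omega$.

For $\zeta=s+it$, we have $|F|^2=\sinh^2(\pi s/2)+\cos^2(\pi t/2)$. Denote $m=|\zeta^2+1|^{1/2}$. If $|s|\le1$, then $m^2\le3$ and $|F|\ge m^2/\sqrt5$. If $|s|>1$, then $m\le\sqrt3|s|$. In both cases $|F|\ge\sinh^2(m/3)$. Using $|1-\beta^r|\le r|1-\beta|\le2rF_0/|F|$, we obtain on $\Omega$

$$|\lambda(1-\beta^r)|\le12D(m^2+\kappa)\min\Big(2,\frac{4r\kappa}{\sinh^2(m/3)}\Big)\le CD\big[\kappa+\operatorname{arsinh}^2\sqrt{2r\kappa}\,\big]\le CK_d(L).$$

Apply the theorem of [13] to the identity $\lambda=\lambda(1-\beta^r)+(\beta/\lambda)^r\lambda^{r+1}$. It gives

$$\|\Delta g\|\le CK_d(L)\|g\|+C(12\kappa D)^{-r}\|\Delta^{r+1}g\|.$$

By the Cauchy–Schwarz inequality and the norm formula for Laguerre polynomials,

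$$\|\Delta^jg\|^2\le2\int\frac{(\Delta^j\nu)^2}{\nu}=2^{j+1}j!\,d(d+2)\cdots(d+2j-2).$$

For $j=r+1\le2L$, this is at most $2(4\kappa D)^{2j}$. The remainder is therefore at most $C\kappa D\,3^{-r}$. By Remark 2, (4) follows. □

LEMMA 4. *If $0<h\le1$ and $L=3+\ln(1/h)$, then*

$$\Psi_d(h)\le Ch\big[K_d(L)+\sqrt{d\ln d}\,\big].$$

*Proof.* It suffices to prove, for every scheme, that

$$J\le C\big[K_d(L)+\sqrt{d\ln d}\,\big](I+e^{-2L}).\tag{5}$$

This inequality can be averaged over $S$, so we take $S$ constant.

Let $\pi_w>0$ be the probabilities of the labels, $f_w$ the conditional densities of $u$, and $f=\sum\pi_wf_w$. Put $\ell_w=\ln(f_w/f)$. Since $\nabla\ell_W(u)=\mathbf E(z\mid u)-\mathbf E(z\mid u,W)$, we have

$$J=\mathbf E|\nabla\ell_W(u)|^2=-\mathbf E\,z\cdot\nabla\ell_W(u).$$

Write $\ell_w=\tau_w+\eta_w$, where $\tau_w$ is $\ell_w$ truncated to $[-1,1]$. We estimate the two contributions separately.

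Let $t$ be the threshold in (2) for $x=L+\ln d$, and let $\mathcal E$ be the event in (2). Then

$$t\le C\big[K_d(L)+\sqrt{d\ln d}\,\big],\qquad\mathbf E\,(|z|^2+d)\operatorname{ind}(\mathcal E)\le Ce^{-2L}.$$

Denote $\bar\tau=\sum\pi_w\tau_w$. Integration by parts gives

$$\mathbf E\,z\cdot\nabla\tau_W(u)=\sum_w\pi_w\int\tau_w\Delta(f_w-f)+\mathbf E\,(|z|^2-d)\,\bar\tau(u).\tag{6}$$

We have $|\tau_w|\le C|f_w-f|/(f_w+f)$, and

$$\sum_w\pi_w\int\frac{(f_w-f)^2}{f_w+f}\le2\sum_w\pi_w\int(\sqrt{f_w}-\sqrt f)^2\le2I.$$

By Lemma 3, the sum in (6) is at most $CK_d(L)(I+e^{-2L})$ in absolute value. Further,

$$|\bar\tau|=\Big|\sum_w\pi_w\Big(\tau_w-\frac{f_w}f+1\Big)\Big|\le C\sum_w\pi_w\Big(\sqrt{f_w/f}-1\Big)^2.$$

Thus $\mathbf E|\bar\tau(u)|\le CI$. Since also $|\bar\tau|\le1$, the last term of (6) is at most $CtI+Ce^{-2L}$ in absolute value.

For the other part, the inequality $(|x|-1)_+\le x-1+e^{-x}$ gives $\mathbf E|\eta_W(u)|\le I$. Let $\psi=\psi(|z|^2)$ equal $1$ when $||z|^2-d|\le t$, vanish when $||z|^2-d|\ge2t$, and be linear in between. Then

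$$\big|\mathbf E\,\psi\,z\cdot\nabla\eta_W\big|=\big|\mathbf E\,\eta_W\big[(|z|^2-d)\psi-2|z|^2\psi'\big]\big|\le CtI,$$

because $t^2\ge d$. As $|\nabla\eta_w|\le|\nabla\ell_w|$, we also have

$$\big|\mathbf E\,(1-\psi)\,z\cdot\nabla\eta_W\big|\le Ce^{-L}\sqrt J\le J/2+Ce^{-2L}.$$

Adding these estimates proves (5). □

## Least Favorable Populations

We place narrow clusters of means on a flat background. The label will be hard to detect, but it will change the Bayes rule strongly where a cluster merges with the background. The required perturbation is an exponential sum. The logarithm in the next lemma is of the same kind as the one in the Markov inequality for the weight $e^{-|y|}$ [14].

LEMMA 5. *There is an absolute $r_0$ with the following property. For every integer $r\ge r_0$ and every $0<\gamma<1$, there exist a real sum*

$$p(y)=\sum_{j=1}^rc_je^{\alpha_jy},\qquad0<\alpha_j<\gamma,\qquad\sum_j|c_j|\le C^r,$$

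*numbers $0<s\le\min(1,r\gamma)$ and $\omega\ge0$, and a set $Y\subset[0,1]$ of measure at least $1/2$, such that:*

(a) $s(1+\omega)^2\ge c\ln^2(1+\sqrt{r\gamma})$;

(b) $|p'(y)-\vartheta p(y)|\ge c(1+\omega)$ *for $y\in Y$ and $1/16\le\vartheta\le2$;*

(c) *the function $V(y)=p^2(y)e^{-\gamma y}/(1+e^y)$ satisfies $\int V\le C/s$, and $V(y)\le Ce^{\gamma y/4}$ for $y\le0$.*

*Proof.* Let $\zeta_*=s+i\omega$, where $\gamma/8\le s\le1/8$ and $\omega\ge0$ will be chosen at the end. Denote

$$\zeta_j=\frac\gamma{32}\Big(1+\frac jr\Big),\qquad\mathcal B(\zeta)=\prod_{j=1}^r\frac{\sin2\pi(\zeta-\zeta_j)}{\sin2\pi(\zeta+\zeta_j)},\qquad H(\zeta)=\frac1{\zeta-\zeta_*}\Big(\frac{2s}{\zeta+\bar\zeta_*}\Big)^3.$$

In the strip $0\le\operatorname{Re}\zeta\le1/4$, the function $\mathcal B$ is holomorphic and has only the simple zeros $\zeta_j$. Its modulus equals $1$ on the boundary and tends to $1$ at infinity. Applying the residue theorem to $\mathcal B(\zeta_*)H(\zeta)e^{\zeta y}/\mathcal B(\zeta)$, we find

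$$P(y):=-\sum_j\frac{\mathcal B(\zeta_*)H(\zeta_j)}{\mathcal B'(\zeta_j)}\,e^{\zeta_jy}=e^{\zeta_*y}+E_0(y)-e^{y/4}E_1(y),\tag{7}$$

where $E_0,E_1$ are the Fourier integrals along the two boundary lines.

On these lines, $|H|\le8s^3/(s^2+t^2)^2$ with $t=\operatorname{Im}\zeta-\omega$. Put $\delta=|\mathcal B(\zeta_*)|\le1$. Direct integration and Plancherel's theorem give

$$|E_l|\le2\delta,\qquad|E_l'|\le2\delta(s+\omega),\qquad\int|E_l|^2\le C/s.\tag{8}$$

Define $p(y)=e^{5\gamma y/8}\operatorname{Re}P(y)$. Its exponents lie in $(0,\gamma)$. We have $|H(\zeta_j)|\le128/\gamma$ and

$$|\mathcal B'(\zeta_j)|\ge\frac8\gamma\cdot\frac{(j-1)!\,(r-j)!}{(2\pi r)^{r-1}}\ge\frac{c^r}\gamma.$$

This bounds the coefficients. Since $V\le|P|^2e^{\gamma y/4}/(1+e^y)$, statement (c) follows from (7) and (8).

The squared modulus of the $j$th factor of $\mathcal B(\zeta_*)$ is

$$1-\frac{\sin4\pi s\,\sin4\pi\zeta_j}{\sin^22\pi(s+\zeta_j)+\sinh^22\pi\omega}.$$

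Hence, with $\xi=r\gamma$,

$$\delta\le\exp\Big(-\frac{\xi s}{9\pi^2s^2+\sinh^22\pi\omega}\Big).$$

Suppose first that $\xi\ge\xi_0$, a large absolute constant. Take $s=1/8$ and $\omega=(8\pi)^{-1}\ln\xi$. Then $\delta\le e^{-c\sqrt\xi}$. On $[0,1]$ we have $|p|\le C$ and

$$p'(y)=-\omega e^{(5\gamma+1)y/8}\sin\omega y+O(1+\delta\omega).$$

For sufficiently large $\xi_0$, statement (b) holds with $Y=\{y\in[0,1]:|\sin\omega y|\ge1/2\}$. Statement (a) is immediate.

Now fix $\xi_0$ and suppose that $\xi<\xi_0$. Take $\omega=0$ and $s=\xi/r_0$. Then $\gamma\le s\le\xi_0/r_0$ and $\delta\le e^{-cr_0}$. For sufficiently large $r_0$, formulas (7) and (8) give $p\ge1/2$ and $|p'|\le1/64$ on $Y=[0,1]$. This proves (b). Statement (a) follows from $\ln^2(1+\sqrt\xi)\le\xi$. □

The random centres in the next proof are borrowed from the theory of infinite constellations for the Gaussian channel [15].

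LEMMA 6. *For every $d$ and $0<h\le1$, there is a binary scheme with $I\le h$ and $J\ge chK_d(L)$, where $L=3+\ln(1/h)$.*

*Proof.* Fix $r\ge r_0$, and put

$$D=d+r,\qquad\rho^2=d+\sqrt{rD},\qquad\gamma=1-\frac d{\rho^2},\qquad y=\frac{|x|^2-\rho^2}2.$$

Then $D\le\rho^2\le2D$ and $\frac12\sqrt{r/D}\le\gamma\le\sqrt{r/D}$. Take $p$ from Lemma 5, and let $\Lambda=C^r$ be the bound for $\sum|c_j|$. Define the radial functions

$$F=e^{-y}+\Lambda^{-1}\sum_j|c_j|e^{-(1-\alpha_j)y},\qquad U=\Lambda^{-1}e^{-y}p(y),$$

and denote $Z=\int F\,dx$. Each exponential here is a multiple of a normal density with variance at least $1$. Thus $F+U$ and $F-U$ are convolutions of $\nu$ with nonnegative measures, and so is $F$. In particular, $\int|\nabla F|\le\sqrt d\,Z$.

Let $m$ be even. Choose $a_1,\dots,a_m$ independently and uniformly in a cube of volume $10mZ$. Let $b$ be the convolution of $\nu$ with the indicator of the cube. Choose independent fair signs $\sigma_1,\sigma_3,\dots,\sigma_{m-1}$, and put $\sigma_{2l}=-\sigma_{2l-1}$. Denote

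$$f(x)=b(x)+\sum_lF(x-a_l),\qquad g(x)=\sum_l\sigma_lU(x-a_l).$$

Then $\int g=0$ and $\int f=11mZ$. Let $S$ consist of the centres and the signs. There is a binary scheme in which $u$ has the density $(f+Wg)/(11mZ)$ given $S$ and $W$. For this scheme,

$$I\le\frac1{11mZ}\,\mathbf E\int\frac{g^2}f,\qquad J\ge\frac1{11mZ}\,\mathbf E\int f\Big|\nabla\frac gf\Big|^2.$$

Averaging over the signs separates the $m/2$ pairs. With $U_l=U(\cdot-a_l)$, we obtain

$$I\le\frac2{11Z}\,\mathbf E\int\frac{U_1^2}f,\qquad J\ge\frac1{22Z}\,\mathbf E\int f\Big|\nabla\frac{U_1-U_2}f\Big|^2.\tag{9}$$

Move the origin to $a_1$ and write $f=b+F+F^*$, where $F^*$ is the sum over the other centres. At each fixed $x$,

$$\mathbf EF^*\le1/10,\qquad\mathbf E|\nabla F^*|\le\rho/10.$$

As $m\to\infty$, the quantities $b-1$, $\nabla b$, $U_2$ and $\nabla U_2$ tend to zero in probability. For radial integrals, $dx=At^{d/2-1}dy$, where $t=|x|^2/\rho^2$ and $A$ is $\rho^{d-2}$ times the area of the unit sphere.

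We estimate $I$. Since $U^2/(b+F)\le F$, dominated convergence gives

$$\limsup_{m\to\infty}I\le\frac CZ\int\frac{U^2}{1+e^{-y}}\,dx=\frac{CA}{Z\Lambda^2}\int_{t>0}V(y)\,t^{d/2-1}e^{-d(t-1)/2}\,dy.$$

For $d\ge2$, the factor multiplying $V$ is at most $e$. For $d=1$, it is bounded on $t\ge1/4$. In that case $\gamma\ge1/2$, and by Lemma 5(c) the region $t<1/4$ contributes at most $C\rho^2e^{-c\rho^2}\le C$. Hence, for large $m$,

$$I\le I_*:=\frac{CA}{Z\Lambda^2s}.\tag{10}$$

We estimate $J$. Fix $x$ with $y\in Y$. By Markov's inequality, the event

$$b\ge3/4,\qquad|\nabla b|\le\rho/4,\qquad F^*\le1,\qquad|\nabla F^*|\le\rho/4$$

has probability at least $1/2-o(1)$. On this event $3/4\le f\le4$. Let $\partial$ denote the derivative in the direction $x/|x|$. Then

$$\partial\frac Uf=\frac{|x|e^{-y}}{\Lambda f}(p'-\vartheta p),\qquad\vartheta=\frac1f\Big[b+F^*+F+\frac{dF}{dy}+\frac{\partial b+\partial F^*}{|x|}\Big].$$

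Since $0\le F+dF/dy\le F$, we have $1/16\le\vartheta\le2$. Apply Lemma 5(b) and Fatou's lemma to (9), and then use Lemma 5(a). For large $m$,

$$J\ge\frac{cA}{Z\Lambda^2}\,\rho^2(1+\omega)^2\ge cK_d(r)\,I_*.\tag{11}$$

It remains to show that $I_*$ is not too small. The integral $\int e^{-(1-\alpha)y}dx$ decreases in $\alpha\in[0,\gamma]$. Hence $Z\le2(2\pi)^{d/2}e^{\rho^2/2}$. By Stirling's formula and the inequality $\ln(\rho^2/d)\ge\gamma$,

$$\frac AZ\ge\frac{(\rho^2/2)^{d/2-1}e^{-\rho^2/2}}{2\,\Gamma(d/2)}\ge\frac{c\sqrt d}{\rho^2}\,e^{-\gamma^2\rho^2/2}\ge\frac{ce^{-r/2}}{\sqrt{rD}}.$$

Also $1/s\ge1/(r\gamma)\ge\sqrt D\,r^{-3/2}$. The dimension cancels, and $I_*\ge e^{-C_1r}$ with an absolute constant $C_1$.

Choose $r=\max(r_0,\lfloor C_1^{-1}\ln(1/h)\rfloor)$. Then $cL\le r\le CL$ and $I_*\ge ch$. Apply Remark 3 with $\theta=\min(1,h/I_*)$. By (10), (11) and Remark 2, the resulting scheme has the required properties. □

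THEOREM 1. (a) *Let $n,d\ge1$, $M\ge2$, $\ln M\le n$, and $L=3+\ln(n/\ln M)$. Then*

$$cK_d(L)\ln M\le\varepsilon_d(n,M)\le C\big[K_d(L)+\sqrt{d\ln d}\,\big]\ln M.$$

*If also $L^3\ge\ln d$, the term $\sqrt{d\ln d}$ can be omitted, so that the two bounds have the same order.*

(b) *If $d$ is fixed, $n\to\infty$ and $n^{-1}\ln M\to h\in(0,\infty)$, then $\varepsilon_d(n,M)/n\to\Psi_d(h)$.*

*Proof.* The upper bound follows from Lemmas 1 and 4. The lower bound follows from Lemma 2(a) and Lemma 6 with $h=(2n)^{-1}\ln M$. If $L^3\ge\ln d$, Remark 2 gives $K_d(L)\ge c\sqrt{d\ln d}$. Statement (b) follows from Lemma 1, Lemma 2(b) and the continuity of $\Psi_d$. □

For $d=1$, the theorem settles the order for all $n$ and $M$. Indeed, if $\ln M>n$, monotonicity in $M$ and the estimator $\widehat v_i=u_i$ give $cn\le\varepsilon_1(n,M)\le n$.

## An Explicit Estimator for Scalar Components

Let $d=1$ and $L\ge3$. Denote $K=L(\ln L)^2$, $B=4\sqrt L$ and $r=\lceil3L\rceil$. Write $[x]_B$ for the truncation of $x$ to $[-B,B]$. We replace differentiation in Stein's risk estimate by convolution with the real odd kernel $k$ whose Fourier transform is

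$$\widehat k(\omega)=\int k(t)e^{-i\omega t}dt=i\omega\Big[1-\tanh^{2r}\frac\omega{2B}\Big].$$

LEMMA 7. *Let $u=v+z$, with any real $v$. If $g$ is a Borel function with $|g|\le2B$, then*

$$|k*g|\le CK,\qquad\big|\mathbf E\,[zg(u)-(k*g)(u)]\big|\le Ce^{-L},\qquad\mathbf E\,(k*g)^2(u)\le CK\big[\mathbf Eg^2(u)+e^{-L}\big].$$

*Proof.* In the strip $|\operatorname{Im}\omega|\le\pi B/2$, the hyperbolic tangent has modulus at most $1$. Therefore

$$|\widehat k(\omega)|\le|\omega|\min\big(2,\ 4re^{-|\operatorname{Re}\omega|/B}\big).$$

Thus $|\widehat k|\le C\sqrt K$ in the strip, and the integral of $|\widehat k|$ along any horizontal line there is at most $CK$. Shifting the contour gives $|k(t)|\le CKe^{-\pi B|t|/2}$. The first inequality follows.

The Fourier transform of $\nu'-k*\nu$ is $i\omega\tanh^{2r}(\omega/2B)e^{-\omega^2/2}$. Considering $|\omega|\le B$ and $|\omega|>B$ separately, we see that it and its derivative have $L^2$ norms at most $Ce^{-3L}$. Hence $\int|\nu'-k*\nu|\le Ce^{-3L}$, which gives the second inequality.

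By Plancherel's theorem on the lines $\operatorname{Im}\omega=\pm B$, the inequality

$$\int(k*g)^2Q\le CK\int g^2Q\tag{12}$$

holds for $Q=e^{\pm2Bt}$. Splitting $g$ at a point $a$, we obtain it for $Q=e^{-2B|t-a|}$. If a weight satisfies $|(\ln Q)'|\le B$, then $B\int e^{-2B|t-a|}Q(a)\,da$ lies between $\frac23Q(t)$ and $2Q(t)$. Thus (12) holds for every such weight.

Take $Q(t)=\nu(t-v)$ for $|t-v|\le B$, and continue $\ln Q$ by its tangent lines. This weight majorizes $\nu(t-v)$, and its mass outside the interval is at most $e^{-8L}$. This proves the third inequality. □

Given $\varphi_1,\dots,\varphi_M$, take $L=3+\ln(n/\ln M)$. For $\lambda$ in the probability simplex, denote

$$g_j(t)=[\varphi_j(t)-t]_B,\qquad g_\lambda=\sum_j\lambda_jg_j,\qquad\widehat R(g)=\sum_i\big[g^2(u_i)+2(k*g)(u_i)\big].$$

Define

$$\widehat\lambda\in\arg\min_\lambda\Big[\widehat R(g_\lambda)+\sum_j\lambda_j\widehat R(g_j)\Big],\qquad\widehat v_i=u_i+g_{\widehat\lambda}(u_i).\tag{13}$$

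This is a convex quadratic program, and it determines $\widehat{\mathbf v}$ uniquely. The form of the criterion is the $Q$-aggregation of Dai, Rigollet and Zhang [16].

THEOREM 2. *Let $d=1$, $M\ge2$ and $\ln M\le n$. For any Borel functions $\varphi_1,\dots,\varphi_M$ and every $\mathbf v\in\mathbb R^n$, the estimator* (13) *satisfies*

$$R(\mathbf v,\widehat{\mathbf v})\le\mathbf E\min_j\sum_i\big(\varphi_j(u_i)-v_i\big)^2+CL(\ln L)^2\ln M.$$

*Proof.* Denote $\|g\|^2=\sum_ig^2(u_i)$ and $\mathcal L(g)=\sum_i(z_i+g(u_i))^2$. Truncation cannot increase the loss in a component with $|z_i|\le B$. In any other component, the loss after truncation is at most $4z_i^2$. Hence truncation adds at most $Cne^{-L}\le C\ln M$ to the expected minimum loss.

The quadratic part of the criterion in (13) is $\|g_\lambda\|^2$. Comparing its minimum with its value at the $l$th vertex, we obtain

$$\widehat R(g_{\widehat\lambda})\le\widehat R(g_l)-\tfrac12\sum_j\widehat\lambda_j\|g_j-g_l\|^2.$$

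The difference $\mathcal L(g)-\widehat R(g)$ is affine in $g$. Consequently

$$\mathcal L(g_{\widehat\lambda})-\min_l\mathcal L(g_l)\le\max_{g=g_j-g_l}\sum_i\Big[2z_ig(u_i)-2(k*g)(u_i)-\tfrac12g^2(u_i)\Big],$$

where the maximum is over all pairs $j,l$.

Replace the factor $z_i$ by $z_i\operatorname{ind}(|z_i|\le B)$. This changes the expectation by at most $Cne^{-L}$. For a fixed $g$, call the resulting independent summands $Y_i$. By Lemma 7,

$$|Y_i|\le CK,\qquad\mathbf EY_i\le-\tfrac12\mathbf Eg^2(u_i)+Ce^{-L},\qquad\mathbf EY_i^2\le CK\big[\mathbf Eg^2(u_i)+e^{-L}\big].$$

For $s=c/K$ with $c$ sufficiently small,

$$\mathbf Ee^{sY_i}\le1+s\mathbf EY_i+s^2\mathbf EY_i^2\le1+Cse^{-L}.$$

The expected maximum over the $M^2$ pairs is therefore at most $2s^{-1}\ln M+Cne^{-L}\le CK\ln M$. □

**Corollary.** *Let $0<h\le1$ and $L=3+\ln(1/h)$. Suppose that two arbitrary priors on the line give densities $f_1,f_2$ of $u=v+z$ with $\int(\sqrt{f_1}-\sqrt{f_2})^2\le h$. Under the first prior, the risk of the rule $t+[f_2'(t)/f_2(t)]_B$ exceeds the Bayes risk by at most $ChL(\ln L)^2$. For some such pair, every rule exceeds the Bayes risk by at least $chL(\ln L)^2$ under one of the two priors.*

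*Proof.* Put $g_l=[f_l'/f_l]_B$, $g=g_1-g_2$ and $X=\int g^2f_1$. By Jensen's inequality,

$$\int(g_l-f_l'/f_l)^2f_l\le\mathbf E(|z|-B)_+^2\le Ce^{-8L}.$$

Hence the excess risk, which equals $\int(g_2-f_1'/f_1)^2f_1$, is at most $2X+Ch$. The same estimate and Lemma 7 give $\int gg_lf_l=-\int(k*g)f_l+O(h)$. Therefore

$$X=-\int(k*g+gg_2)(f_1-f_2)+O(h).$$

Also $\int g^2f_2\le2X+8B^2h$. By the Cauchy–Schwarz inequality and Lemma 7, $X\le C\sqrt{Kh(X+Kh)}+Ch$. Thus $X\le CKh$.

For the converse, apply Lemma 6 with $h/8$. By the law of large numbers, there are finitely many values of $S$ over which the average of $I$ is at most $h/4$ and the average of $J$ is at least $cKh$. Shift the corresponding populations far apart, as in Lemma 2, and mix them with equal weights. We obtain a binary scheme with constant $S$, $I\le h/4$ and $J\ge cKh$. The squared Hellinger distance between its two densities is at most $4I$. The excess risk of any rule, averaged over its two priors, is at least $J$. □

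Two questions remain open here. For $d>1$, the dominating estimator comes from the minimax argument of Lemma 1 and is not given by a formula. For $L^3<\ln d$, the bounds in Theorem 1(a) differ by a factor of order $(L^{-3}\ln d)^{1/2}$.
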